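# Exchange-Proof Allocation without Payments: Lotteries Achieve a Constant Ratio, Deterministic Mechanisms Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who gains nothing by lying to a mechanism may still gain by lying and then trading what she receives. Zhang (2016) identified this problem in facility location and left other settings open. We study it for the allocation of $m$ items to $n$ agents without payments, where items may be withheld and the benchmark is proportional fairness. A mechanism is *exchange-proof* if, when the others are truthful, no agent gains from any report followed by any voluntary exchange.

For expected-utility agents who trade after the outcome is drawn, a lottery form of the Partial Allocation mechanism is exchange-proof and has approximation ratio at most $e$. This holds for divisible or indivisible items and all continuous nonnegative valuations that vanish on the empty bundle.

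Our main theorem shows that the lottery is necessary. For additive valuations, divisible items and $m\ge n\ge2$, every deterministic exchange-proof mechanism has ratio $\Omega((\log(m-n+2))^{1/12})$. Without exchanges, ratio $e$ is achievable deterministically. For two additive agents and divisible items, we give a deterministic exchange-proof mechanism with ratio $O(\log m)$, so the optimal ratio in that case is $(\log m)^{\Theta(1)}$.

## 1 Introduction

Approximate mechanism design without payments [Procaccia and Tennenholtz, 2009] usually assumes that agents keep what they are given. Zhang [2016] observed that truthfulness can fail once they may exchange their allocations. He designed mechanisms that survive exchanges in a facility location game with two possible preferences, and asked what happens in other settings.

The question is especially pressing when the mechanism hands out goods. The main general tool there is to discard part of an agent's bundle in place of a payment. The Partial Allocation (PA) mechanism of Cole, Gkatzelis and Goel [2013] uses this tool to give every agent a $1/e$ fraction of her proportionally fair utility, deterministically and truthfully. We ask whether such a guarantee is possible when the goods can be traded afterwards.

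**An example.** PA computes the allocation that maximizes the product of utilities. With two agents, each keeps a fraction of her bundle. The fraction equals the other agent's utility in that allocation divided by his utility for everything.

Take three divisible items and additive valuations $v_1=(1,0,0)$ and $v_2=(1,1,2)$.

| | Bundle of agent 1 | Bundle of agent 2 |
|---|---|---|
| Both report truthfully | $(3/4,\,0,\,0)$ | $(0,\,1,\,1)$ |
| Agent 1 reports $(0,0,1)$ | $(0,\,0,\,1/2)$ | $(1,\,1,\,0)$ |
| After the lie and an exchange | $(9/10,\,0,\,0)$ | $(1/10,\,1,\,1/2)$ |

The lie alone leaves agent 1 with nothing she wants. But agent 2 accepts the exchange, which raises his utility from $2$ to $2.1$, and agent 1 ends with $9/10$ instead of $3/4$. Under PA with additive valuations, lying alone never helps, and truthful reports leave no profitable exchange. It is the combination that breaks the mechanism.

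**Exchange procedures.** Zhang models exchanges by top trading cycles [Shapley and Scarf, 1974]. No single procedure is canonical for general bundles, so we allow the manipulator any exchange that hurts nobody else. As in Zhang's central exchanges model, the mechanism must make its allocation final: a truthful report followed by an exchange must not be profitable either.

### 1.1 Our approaches and results

A mechanism has ratio $\rho$ if every agent's expected utility is at least $1/\rho$ times her proportionally fair utility. Mechanisms may withhold items.

1. **Lotteries achieve ratio $e$** (Theorem 1). This holds for all continuous nonnegative valuations that vanish on the empty bundle, even if the mechanism also makes a public decision. Agents maximize expected utility and trade after the draw. The mechanism uses the fractions of PA as probabilities of being served.

2. **Deterministic mechanisms achieve no constant ratio** (Theorem 2). For $n\ge2$ additive agents and $m\ge n$ divisible items, the ratio is $\Omega((\log(m-n+2))^{1/12})$. We assume no continuity, symmetry, scale invariance or non-bossiness. The same bound holds for randomized mechanisms if agents can contract before the draw (Corollary 1).

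3. **For two additive agents and divisible items, ratio $O(\log m)$ is achievable deterministically** (Theorem 3). The mechanism replaces the supply by an $\ell_q$ ball with $q\approx\log m$. Each agent receives the best bundle that would still leave her opponent almost all of his value for that ball.

The lower bound rests on a transfer principle: quantities offered to one agent must also be offered to the other, who could otherwise buy them in an exchange. Repeating this principle forces the mechanism to keep offering items to an agent while they become almost worthless to her opponent. She can then obtain them almost for free, and the mechanism cannot meet its obligations to both agents.

### 1.2 Related Work

The closest works are Zhang [2016], for the question, and Cole et al. [2013], for the benchmark and the PA mechanism. The fractions in Theorem 1 and their $1/e$ bound are due to Cole et al. Randomized versions of PA appear in Abebe et al. [2020] and Bei et al. [2023], without exchanges. The new part of Theorem 1 is exchange-proofness. Its proof is a multiplicative analogue of the argument that resale does not upset Vickrey auctions [Ausubel and Cramton, 2004].

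Hammond [1987] studies side markets in continuum economies, and Dworczak [2020] studies aftermarkets with payments. Reallocation-proofness [Pápai, 2000] and bribe-proofness [Schummer, 2000; Massó and Neme, 2007] concern groups that benefit relative to the truthful outcome. Our manipulator needs no accomplice, since her partners compare an exchange only with what they hold after the lie.

For two additive agents, truthfulness and full Pareto efficiency force dictatorship [Schummer, 1997]. Withholding items avoids that impossibility, as PA shows, whereas Theorem 2 allows arbitrary withholding. The choice of scale in Lemma 2 adapts the blocking argument of James [1964] for $\ell_1$. Norm balls were used as fixed menus by Han et al. [2011]. To our knowledge, no approximation bounds were previously known for exchange-proof division of items.

## 2 Exchange-Proof Mechanisms

There are $n\ge2$ agents and $m$ items, each in unit supply. Bundles belong to a closed set $B\subseteq[0,1]^m$ containing $0$. The choices $[0,1]^m$, $\{0,1\}^m$ and $\{0,e_1,\dots,e_m\}$ describe divisible items, indivisible items and houses. There may also be a public decision $y$, such as a facility location, taken from a compact metric space.

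An *outcome* is a pair $(y,x)$ with $x_1,\dots,x_n\in B$ and $\sum_jx_j\le\mathbf 1$. Inequalities between vectors are coordinatewise. A *valuation* $v_i(y,x_i)$ is continuous, nonnegative and not identically zero, and satisfies $v_i(y,0)=0$. A mechanism maps reported valuations to a finitely supported lottery over outcomes. It is *deterministic* if this lottery is always a single outcome.

Given true valuations $v$, an *$i$-exchange* from $(y,x)$ is a list $z_1,\dots,z_n\in B$ such that

$$\sum_j z_j\le\sum_jx_j\qquad\text{and}\qquad v_j(y,z_j)\ge v_j(y,x_j)\quad\text{for all }j\ne i.$$

Thus an exchange cannot change the public decision or recover withheld items.

**Definition.** A mechanism $\mathcal M$ is *exchange-proof* if, for every profile $v$, agent $i$, report $v_i'$ and choice of an $i$-exchange $z$ from each outcome,

$$\mathbb E_{\mathcal M(v_i',v_{-i})}\,[v_i(y,z_i)]\ \le\ \mathbb E_{\mathcal M(v)}\,[v_i(y,x_i)].$$

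Taking $z=x$ gives ordinary truthfulness. Moreover, truthful reporting remains a best response to truthful opponents when the mechanism is followed by *any* procedure that makes nobody worse off. The definition includes $v_i'=v_i$, so it excludes rules such as equal division that leave profitable exchanges to be made.

The expected utility vectors of lotteries form the convex hull of a compact set, and this hull contains a strictly positive vector. Hence a unique vector $U^*$ in it maximizes $\prod_jU_j$. Its entries are the *proportionally fair* utilities. The first-order condition for $\sum_j\log U_j$ gives

$$\sum_j U_j/U_j^*\le n\qquad\text{for every attainable }U. \tag{1}$$

A mechanism has *ratio* $\rho$ if, at every truthfully reported profile, each agent $i$ has expected utility at least $U_i^*/\rho$. By (1), $\rho\ge1$.

## 3 Randomized Mechanisms

In the example, PA shrinks the liar's bundle, but she can still trade the remainder. The next mechanism removes her whole bundle with some probability instead. Her penalty then applies to her gains from exchange as well.

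**Mechanism $\mathcal L$.** Given the reports:

1. Among the lotteries that maximize the product of utilities, choose one, $L$, that minimizes the expected total quantity allocated. Let $U^*$ be its utility vector.
2. Let $W_{-i}$ be the maximum of $\prod_{j\ne i}U_j$ over all lotteries, and set $f_i=\prod_{j\ne i}U_j^*\big/W_{-i}$.
3. Draw $(y,x)$ from $L$. Independently, *serve* each agent $i$ with probability $f_i$. Implement $y$, give $x_i$ to each served agent $i$, and give $0$ to the others.

Clearly $0<f_i\le1$. The lottery $L$ exists because the vectors listing the $n$ utilities and the total quantity of an outcome form a compact subset of $\mathbb R^{n+1}$. Its convex hull is compact and consists of finite mixtures.

**Theorem 1.** *In the model of Section 2, Mechanism $\mathcal L$ is exchange-proof and has ratio at most $e$.*

### Exchange-proofness

Let $W$ be the maximum product of utilities under the true profile $v$. The number $W_{-i}$ does not depend on agent $i$'s report, and a truthful report gives her expected utility $W/W_{-i}$.

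Suppose she reports $v_i'$, and let $L$, $U^*$ and $f_i$ refer to the reported profile. Consider a realization of positive probability, with drawn outcome $(y,x)$, served set $S$ and $i$-exchange $z$. Define

$$\hat x_j=z_j\quad(j\in S),\qquad \hat x_j=x_j\quad(j\notin S).$$

Since $\sum_jz_j\le\sum_{j\in S}x_j$, we have

$$\sum_j\hat x_j\le\sum_jx_j-\sum_{j\notin S}z_j. \tag{2}$$

So $(y,\hat x)$ is an outcome, and every $j\ne i$ weakly prefers it to $(y,x)$.

Suppose $i\notin S$. Then $\hat x_i=x_i$, so replacing $(y,x)$ by $(y,\hat x)$ in $L$ lowers no reported utility. If $z_i\neq0$, then by (2) it lowers the expected quantity, contrary to the choice of $L$. Hence agent $i$ ends with nothing whenever she is not served.

Now condition on $i\in S$, and let $G$ be her conditional expected true utility after the exchange. The pair $(y,x)$ still has distribution $L$. Therefore $(y,\hat x)$ is a lottery that gives her $G$ and gives every $j\ne i$ at least $U_j^*$. It follows that $G\prod_{j\ne i}U_j^*\le W$. Her overall expected utility is thus $f_iG\le W/W_{-i}$.

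### Approximation

This is the calculation of Cole et al. Let $U$ attain $W_{-i}$. By (1) and the inequality of arithmetic and geometric means,

$$\frac1{f_i}=\prod_{j\ne i}\frac{U_j}{U_j^*}\le\Big(\frac n{n-1}\Big)^{n-1}<e.$$

Agent $i$ receives expected utility $f_iU_i^*\ge U_i^*/e$. This proves Theorem 1. ∎

## 4 Deterministic Mechanisms

### 4.1 Model

From now on items are divisible, there is no public decision, and valuations are additive. A valuation is any nonzero vector $v\in\mathbb R^m_{\ge0}$, and a bundle $z$ is worth $v\cdot z$. For a nonnegative vector $v$ and a set $D$ of items, write $v(D)=\sum_{g\in D}v_g$ and $|v|=\sum_g v_g$. Logarithms have base 2.

### 4.2 Lower Bound

**Theorem 2.** *Let $m\ge n\ge2$. If a deterministic exchange-proof mechanism for $n$ additive agents and $m$ divisible items has ratio $\rho$, then*

$$\rho\ge\tfrac1{10}\big(\log(m-n+2)\big)^{1/12}.$$

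We derive it from a statement about two agents.

**Proposition 1.** *Let $s\ge2$ be an integer. Suppose a deterministic exchange-proof mechanism for two additive agents and $m$ divisible items always gives an agent with valuation $v$ utility at least $|v|/s$. Then $\log m<32\,(12s^3)^4$.*

Fix such a mechanism, and put

$$N=12s^3,\qquad \delta=\frac1{16N^3},\qquad Q=8sN2^N.$$

Since $\log Q\le 2N$, it suffices to derive a contradiction from $m\ge Q^{1/\delta}$. We assume this inequality until Proposition 1 is proved. Throughout, $\{i,j\}=\{1,2\}$.

**Menus and stocks.** The *total* of an allocation is $X=x_1+x_2\in[0,1]^m$. Suppose agent $j$ has and reports valuation $w$. The *menu* $K_i(w)$ consists of all bundles $z$ such that, for some report of agent $i$, the resulting allocation satisfies

$$0\le z\le X\qquad\text{and}\qquad w\cdot z\le w\cdot x_i.$$

Agent $i$ can obtain such a bundle by leaving $X-z$ to agent $j$. Exchange-proofness therefore gives the first of two facts.

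**(A)** If agent $i$ reports $v$ and agent $j$ reports $w$, then $x_i$ belongs to $K_i(w)$ and maximizes $v\cdot z$ over it.

**(B)** At such a profile, if $\sum_{g\in D}w_gX_g\le w\cdot x_i$, then some $z\in K_i(w)$ agrees with $X$ on $D$ and satisfies $w\cdot z=w\cdot x_i$.

To obtain (B), scale down $X$ outside $D$.

Let $b_i(w)=\max_{z\in K_i(w)}w\cdot z$. By (A), this is agent $i$'s utility at the profile $(w,w)$, so $b_i(w)\ge|w|/s$.

An *$(i,w)$-stock* is the total at any profile where agent $j$ reports $w$ and $w\cdot x_i=b_i(w)$. A *stock* is an $(i,w)$-stock for some $i$ and $w$. The total $X^w$ at $(w,w)$ is a stock for both agents, and

$$w\cdot X^w=b_1(w)+b_2(w).$$

The first lemma passes quantities from one agent's menu to the other's.

**Lemma 1.** *Let $u$ be a valuation, let $\Delta\ge0$ vanish outside $D$, and put $w=u+\Delta$. Suppose*

$$\sum_{g\in D}w_gX^w_g\le b_j(w), \tag{3}$$

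*which holds in particular if $w(D)\le|w|/s$. Let $X'$ be the total when agent $i$ reports $u$ and agent $j$ reports $w$. Then $X'$ is an $(i,w)$-stock, and:*

*(a) $\Delta\cdot X'\ge\Delta\cdot z-\big(b_j(u)-u\cdot z\big)$ for every $z\in K_j(u)$;*

*(b) if $u(D)\le|u|/s$, then $\Delta\cdot X'\ge\Delta\cdot X$ for every $(j,u)$-stock $X$.*

*Proof.* By (3), the part of $X^w$ outside $D$ has $w$-value at least $b_i(w)$. Scaling it down gives $z^0\in K_i(w)$ that vanishes on $D$ and has $w\cdot z^0=b_i(w)$. At the profile in the statement, (A) gives

$$b_i(w)\ge w\cdot x_i\ge u\cdot x_i\ge u\cdot z^0=w\cdot z^0=b_i(w).$$

Hence $X'$ is an $(i,w)$-stock.

For $z\in K_j(u)$, (A) gives $w\cdot x_j\ge w\cdot z$ and $u\cdot x_j\le b_j(u)$. Subtracting, and using $X'\ge x_j$, proves (a). In case (b), fact (B) supplies $z\in K_j(u)$ that agrees with $X$ on $D$ and has $u\cdot z=b_j(u)$. Apply (a) to this $z$. ∎

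**Choosing a scale.** Next we find a large set of items on which one stock is nearly as high as any stock can be, even on much smaller sets. Multiplying all reports by a fixed positive constant before running the mechanism preserves our hypotheses and the set of stocks. We call this *rescaling*.

**Lemma 2.** *After rescaling, there are an integer $k\ge1$, a number $h\in[2/s,1]$, a valuation $a$ with $|a|=4s$, and a set $P$ of $N2^Nk$ items such that:*

1. *every stock has average at most $h$ on every set of at least $k$ items;*
2. *for some agent $i_0$, some $(i_0,a)$-stock $X_0$ has average at least $h-4\delta$ on $P$;*
3. *$a(P)\le1$.*

*Proof.* For $1\le k\le m$, let $H(k)$ be the supremum of the average of a stock on a set of at least $k$ items. The function $H$ is nonincreasing and at most $1$. The stock $X^w$ with $w=\mathbf 1$ shows that $H(m)\ge2/s$. Since $m\ge Q^{1/\delta}$, some $k\in\{1,Q,\dots,Q^{1/\delta-1}\}$ satisfies $H(Qk)\ge H(k)-\delta$. Put $h=H(k)$, which gives property 1.

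Choose an $(i_0,a)$-stock $X_0$ with average at least $h-2\delta$ on a set of at least $Qk$ items. By keeping the largest coordinates, we may take the set to have exactly $Qk$ items. Rescale so that $|a|=4s$, and divide the set into $8s$ parts of size $N2^Nk$.

On each part, the average of $X_0$ falls short of $h$ by a nonnegative amount, and these amounts sum to at most $16s\delta$. So fewer than $4s$ parts fall short by more than $4\delta$. Also, fewer than $4s$ parts have $a$-value above $1$. Any remaining part serves as $P$. ∎

**The valuations.** Arrange $P$ in a table with $N$ columns and $2^Nk$ rows. For a nonempty set $J$ of columns and $1\le t\le N$, let $E_t^J$ be the set of items in the columns $J$ and the top $2^{N-t}k$ rows. Define

$$\mu_t^J=\frac{\mathbf 1_{E_t^J}}{N2^{N-t}k},\qquad \gamma^J=\sum_{t=1}^N\mu_t^J .$$

Then $|\mu_t^J|=|J|/N$ and $|\gamma^J|=|J|$, and $\gamma^J$ is additive over disjoint sets of columns. Define the *shortfall*

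$$\varphi(\Delta,X)=h|\Delta|-\Delta\cdot X,$$

which is linear in $\Delta$. Each $E_t^J$ has at least $k$ items, so every stock $X$ satisfies

$$\varphi(\mu_t^J,X)\ge0\qquad\text{and}\qquad\gamma^J\cdot X\le h|J|. \tag{4}$$

For a nonempty proper set $J$ of columns, with complement $\bar J$, put

$$u^J=a+\gamma^{\bar J}+\gamma^J/N.$$

Under $u^J$, all the items in the columns $J$ together are worth at most $2$. The next lemma shows that they must nevertheless remain in stock.

**Lemma 3.** *The table can be arranged so that the following holds. For every nonempty proper initial or final segment $J$ of the columns, and each agent $i$, there is an $(i,u^J)$-stock $X$ with $\gamma^J\cdot X\ge h|J|-1$.*

*Proof.* Arrange the table uniformly at random, and fix $J$. We move from $a$ to $u^J$ in $N$ steps:

$$u_0=a,\qquad \Delta_t=\mu_t^{\bar J}+\gamma^J/N^2,\qquad u_t=u_{t-1}+\Delta_t.$$

Thus $u_N=u^J$. The vector $\Delta_t$ vanishes outside $D_t=E_t^{\bar J}\cup E_1^J$, and

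$$u_{t-1}(D_t)\le u_t(D_t)\le a(P)+\sum_{\ell=1}^t2^{\ell-t}+\frac{t|J|}{N^2}\le4=\frac{|a|}s.$$

Since $|u_t|\ge|u_{t-1}|\ge|a|$, Lemma 1(b) applies at every step. Starting from $X_0$, it produces $(i_t,u_t)$-stocks $X_t$, with the agents $i_t$ alternating, such that

$$\varphi(\Delta_t,X_t)\le\varphi(\Delta_t,X_{t-1}). \tag{5}$$

For $t\ge1$, the stock $X_t$ is determined by $u_{t-1}$ and $u_t$.

Let $t\ge2$. Condition on the contents of the columns $J$ and on the unordered sets $E_1^{\bar J},\dots,E_{t-1}^{\bar J}$. This determines $X_{t-1}$ and $\gamma^J$, while $E_t^{\bar J}$ is a uniformly random half of $E_{t-1}^{\bar J}$. The conditional expectation of $\Delta_t$ is therefore $\Delta_{t-1}$, and so

$$\mathbb E\,\varphi(\Delta_t,X_{t-1})=\mathbb E\,\varphi(\Delta_{t-1},X_{t-1}). \tag{6}$$

For $t=1$, the vector $\mathbb E\Delta_1$ is uniform on $P$ and has total at most $1$. Lemma 2 gives $\mathbb E\,\varphi(\Delta_1,X_0)\le4\delta$. By (5) and (6), $\mathbb E\,\varphi(\Delta_N,X_N)\le4\delta$. Dropping the nonnegative term $\varphi(\mu_N^{\bar J},X_N)$ yields

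$$\mathbb E\,\varphi(\gamma^J,X_N)\le4\delta N^2=\frac1{4N}.$$

This handles agent $i_N$. For the other agent, replace the last step by two steps that each add $\Delta_N/2$. Lemma 1(b) applies to both, and the same bound follows.

There are fewer than $4N$ pairs $(J,i)$, so the expected sum of their shortfalls is below $1$. Each shortfall is nonnegative by (4). Hence, for some arrangement, all of them are at most $1$. ∎

*Proof of Proposition 1.* Fix the arrangement from Lemma 3. Write $\gamma$ for $\gamma^J$ with $J$ the set of all columns, and let $w=a+\gamma$. Then $|w|=N+4s$, and for every nonempty proper $J$,

$$w=u^J+(1-1/N)\,\gamma^J.$$

Name the agents so that $b:=b_2(w)\le b_1(w)$. The guarantee and (4) give

$$b\ge N/s+4,\qquad 2b\le w\cdot X^w\le 4s+hN.$$

Put $r=\lfloor(b-1)/h\rfloor$. Since $2/s\le h\le1$,

$$b-2\le hr\le b-1,\qquad N/s\le r\le N/2+s^2<N.$$

Let $C$ be the first $r$ columns and $A$ the remaining columns. Consider the profile where **agent 1 reports $w$ and agent 2 reports $u^A$**, with allocation $(x_1,x_2)$ and total $X$. We prove incompatible lower and upper bounds on $w\cdot X$.

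*Step 1: the bundle of agent 2.* Let $D$ be the set of items in the columns $C$. By (4), every stock $T$ satisfies

$$\sum_{g\in D}w_gT_g\le a(P)+hr\le b. \tag{7}$$

Apply Lemma 1(b) with $u=u^C$, $\Delta=(1-1/N)\gamma^C$, $i=2$ and $j=1$. Condition (3) follows from (7) and $b\le b_1(w)$. Also $u^C(D)\le2\le|u^C|/s$. Starting from the $(1,u^C)$-stock of Lemma 3, we obtain a $(2,w)$-stock $X'$ with $\gamma^C\cdot X'\ge hr-1$.

By (7) and (B), some $z'\in K_2(w)$ agrees with $X'$ on $D$. Since $w\ge u^A\ge\gamma^C$, fact (A) gives

$$w\cdot x_2\ge u^A\cdot x_2\ge u^A\cdot z'\ge hr-1\ge b-3. \tag{8}$$

*Step 2: the bundle of agent 1.* Under $u^A$, the columns $A$ are worth at most $2$, whereas

$$b_1(u^A)\ge|u^A|/s\ge r/s\ge N/s^2=12s.$$

Apply (B) to the $(1,u^A)$-stock of Lemma 3 and the items in the columns $A$. This gives $z''\in K_1(u^A)$ with

$$u^A\cdot z''\ge12s,\qquad\gamma^A\cdot z''\ge h(N-r)-1.$$

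Using (A) and $\gamma^A\cdot z''\le N$, we get

$$w\cdot x_1\ge w\cdot z''=u^A\cdot z''+(1-1/N)\,\gamma^A\cdot z''\ge12s+h(N-r)-2.$$

Adding the bound $w\cdot x_2\ge hr-1$ from (8) gives

$$w\cdot X\ge hN+12s-3. \tag{9}$$

*Step 3: the total.* The total $X$ need not be a stock, but (8) lets us compare it with stocks. Divide the columns into $2s$ groups of $N/(2s)$ columns each. Fix a group $J$, and let $D_J$ be its set of items. We have

$$w(D_J)\le1+N/(2s)\le b-3\le w\cdot x_2.$$

By (B), some $z\in K_2(w)$ agrees with $X$ on $D_J$ and has $w\cdot z\ge b-3$. Moreover,

$$(w+\gamma^J)(D_J)\le1+N/s\le|w+\gamma^J|/s.$$

So Lemma 1(a) applies with base valuation $w$, increment $\gamma^J$ and $j=2$. It yields a stock $T$ with $\gamma^J\cdot T\ge\gamma^J\cdot X-3$. By (4), $\gamma^J\cdot X\le h|J|+3$. Summing over the $2s$ groups and adding $a\cdot X\le4s$ gives

$$w\cdot X\le hN+10s. \tag{10}$$

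Inequalities (9) and (10) imply $2s\le3$, which contradicts $s\ge2$. ∎

*Proof of Theorem 2.* Reserve a separate item for each of the agents $3,\dots,n$, and fix her valuation to be positive only on that item. Let agents 1 and 2 value only the other $m'=m-n+2$ items. Restricting their bundles to those items gives a deterministic two-agent mechanism. It is exchange-proof, because its exchanges extend to exchanges of the original mechanism.

For $i\in\{1,2\}$, apply (1) to the allocation that gives all $m'$ items to agent $i$ and gives agents $3,\dots,n$ their reserved items. Each of the latter contributes at least $1$ to the sum, so $U_i^*\ge|v_i|/2$. Proposition 1 therefore applies with $s=\lceil2\rho\rceil\le3\rho$, and

$$\log m'<32\cdot12^4\cdot(3\rho)^{12}<(10\rho)^{12}.\qquad∎$$

The theorem also shows that the timing in Theorem 1 matters. A *contract* is signed before the draw and specifies a redistribution of the allocated items in each outcome. An agent accepts it if it does not lower her expected utility.

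**Corollary 1.** *Consider a randomized mechanism for $n\ge2$ additive agents and $m\ge n$ divisible items. Suppose that, when the others are truthful, no agent gains from any report followed by a contract that they accept. Then its ratio satisfies the bound of Theorem 2.*

*Proof.* Consider the deterministic mechanism that outputs the expected allocation $\bar x$. It has the same ratio. Given an $i$-exchange $z$ from $\bar x$, write a contract that gives each agent $j$ the share $z_{jg}/\sum_\ell\bar x_{\ell g}$ of whatever quantity of item $g$ is allocated, with $0/0=0$. Her expected bundle under this contract is $z_j$, so all agents other than $i$ accept it. The deterministic mechanism is therefore exchange-proof. ∎

### 4.3 An $O(\log m)$-approximation Mechanism for Two Agents

The lower bound uses a scale at which stocks are hardly higher on small sets of items than on large ones. Our mechanism works against this: the quantities it offers keep growing slowly as valuations become more concentrated. Put

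$$q=\max\{2,\lceil\log m\rceil\},\qquad p=\frac q{q-1},\qquad \tau=1-\frac1{2q},\qquad Z=\{z\ge0:\|z\|_q\le1\}.$$

Then $Z\subseteq[0,1]^m$, and Bernoulli's inequality gives $\tau^q>1/2$. Normalize the reports so that $\|v_1\|_p=\|v_2\|_p=1$.

A *plan* is a pair $\xi=(\xi_1,\xi_2)$ of nonnegative vectors with $\xi_1+\xi_2\in Z$. By Hölder's inequality, every plan satisfies

$$(v_1\cdot\xi_1)^q+(v_2\cdot\xi_2)^q\le\|\xi_1\|_q^q+\|\xi_2\|_q^q\le\|\xi_1+\xi_2\|_q^q\le1. \tag{11}$$

For $t>0$ and $\theta\in[0,1]$, define

$$\pi_g=\max\{tv_{1g},v_{2g}\},\qquad \sigma_g=\big(\pi_g/\|\pi\|_p\big)^{p-1}.$$

The plan $\xi(t,\theta)$ gives the quantity $\sigma_g$ of item $g$ to agent 1 if $tv_{1g}>v_{2g}$, and to agent 2 if $tv_{1g}<v_{2g}$. In a tie they receive $\theta\sigma_g$ and $(1-\theta)\sigma_g$ respectively. We have $\|\sigma\|_q=1$ and

$$t\,v_1\cdot\xi_1+v_2\cdot\xi_2=\pi\cdot\sigma=\|\pi\|_p. \tag{12}$$

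**Lemma 4.** *Among the plans $\xi(t,\theta)$ there are $\xi$ and $\xi'$ with $v_2\cdot\xi_2=\tau$ and $v_1\cdot\xi_1'=\tau$. Any such plans satisfy $\xi_1\le\xi_1'$ and $\xi_2'\le\xi_2$.*

*Proof.* Order the pairs $(t,\theta)$ lexicographically, and ignore items that neither agent values, since they have $\sigma_g=0$. Agent 1's fraction of each $\sigma_g$ is nondecreasing in this order.

Where $tv_{1g}\ge v_{2g}$, we have $\sigma_g=(v_{1g}/\|\max\{v_1,v_2/t\}\|_p)^{p-1}$, which is nondecreasing in $t$. Where $tv_{1g}\le v_{2g}$, we have $\sigma_g=(v_{2g}/\|\pi\|_p)^{p-1}$, which is nonincreasing in $t$. Hence the first bundle is coordinatewise nondecreasing along the order, and the second is nonincreasing.

The plan is continuous in $t$ except at the finitely many values with a tie. There its one-sided limits are $\xi(t,0)$ and $\xi(t,1)$, and varying $\theta$ joins them. So the plans form a continuous curve.

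By (11) and (12), the pair of utilities tends to $(0,1)$ as $t\to0$ and to $(1,0)$ as $t\to\infty$. Thus $\xi$ and $\xi'$ exist. Finally, (11) and $\tau^q>1/2$ give $v_1\cdot\xi_1<\tau=v_1\cdot\xi_1'$. So $\xi$ precedes $\xi'$, and monotonicity gives both inequalities. ∎

**Mechanism $\mathcal B$.** Normalize the reports and choose $\xi,\xi'$ as in Lemma 4. Allocate $x_1=\xi_1$ and $x_2=\xi_2'$.

The allocation is feasible because $x_1+x_2\le\xi_1+\xi_2\in Z$.

**Theorem 3.** *For two additive agents and $m$ divisible items, Mechanism $\mathcal B$ is deterministic and exchange-proof. It gives each agent at least a $1/(4q)$ fraction of her value for all the items, so its ratio is at most $4\max\{2,\lceil\log m\rceil\}$.*

#### Exchange-proofness

We treat agent 1. The argument for agent 2 is the same, using $\xi'$ and the inequality $x_1\le\xi_1'$. Define

$$R=\{z\ge0:\ z+z'\in Z\text{ for some }z'\ge0\text{ with }v_2\cdot z'\ge\tau\}.$$

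This set does not depend on agent 1's report.

First, a truthful report gives her a best bundle in $R$. Let $t$ and $\pi$ belong to the plan $\xi$, and let $z\in R$ have witness $z'$. By Hölder's inequality and (12),

$$t\,v_1\cdot z+\tau\le\pi\cdot(z+z')\le\|\pi\|_p=t\,v_1\cdot x_1+\tau.$$

Second, no report followed by an exchange takes her outside $R$. Let $\xi$ and $x$ result from an arbitrary report, and let $(z_1,z_2)$ be a $1$-exchange from $x$. Put $z'=z_2+\xi_2-x_2$, which is nonnegative by Lemma 4. Then

$$z_1+z'\le x_1+\xi_2=\xi_1+\xi_2\in Z,\qquad v_2\cdot z'\ge v_2\cdot\xi_2=\tau.$$

So $z_1\in R$, and she does no better than by reporting truthfully.

#### Approximation

The set $Z$ contains $m^{-1/q}\mathbf 1$. It also contains the vector $(v_{2g}^{p-1})_g$, which is worth $1$ to agent 2. By convexity, $(1-\tau)m^{-1/q}\mathbf 1\in R$. Since $m^{1/q}\le2$,

$$v_1\cdot x_1\ge(1-\tau)m^{-1/q}|v_1|\ge\frac{|v_1|}{4q}.$$

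The same holds for agent 2, and $U_i^*\le|v_i|$. This proves Theorem 3. ∎

## 5 Conclusion

Exchanges separate deterministic from randomized mechanisms for the division of items. With a lottery drawn before trade, the guarantee of Partial Allocation survives every voluntary exchange. Without such a lottery, no exchange-proof mechanism has a constant ratio, even for two additive agents and divisible items. In that case the optimal deterministic ratio lies between $\Omega((\log m)^{1/12})$ and $O(\log m)$.

Two questions remain open. We have not determined the exponent for two agents. For three or more additive agents we prove only the lower bound, and we do not know whether a deterministic polylogarithmic ratio is achievable.
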